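\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\J}{\mathcal J}
\newcommand{\ind}{\mathbb I}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the Ley--Swan identity linking\\
Stein's method and Fisher information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two densities that are positive and differentiable on a common interval of
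support, Ley and Swan express a difference of expectations through the
difference of the score functions. We prove their identity by one
differentiation and dominated convergence. No boundary term appears, and the
identity holds whenever its three expectations exist. Pointwise bounds then
replace their iterative estimate of the constants in the resulting information
inequalities. We recover the Gaussian and quartic constants, and show that the
$L^1$ constant for the exponential target must be $2$ rather than $1$.
\end{abstract}

\section{Foreword}

The main theorem of Ley and Swan \cite[Theorem 2.3]{LS11} is the identity
\[
\E_q[l]-\E_p[l]=\E_q\Big[f_l^p\,\Big(\frac{p'}{p}-\frac{q'}{q}\Big)\Big],
\]
where $f_l^p$ solves the Stein equation for $p$. Formally it is an integration
by parts against $w=q/p$, and the whole difficulty lies at the ends of the
support, where $w$ may be unbounded. In \cite{LS11} the endpoints are handled
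with distributional derivatives, through a characterization theorem and a
factorization theorem. The later proofs in \cite{LS13,ERS} assume that the
boundary term vanishes, which must then be checked separately.

We integrate against the bounded function $w/(1+\eps w)$ instead, so that there
is no boundary term to discuss. This proof (Theorem~\ref{th:main}) uses neither
of the two preliminary theorems. We also give short proofs of those theorems
and of the two corollaries in \cite{LS11}, with the same numbering. Two of the
original statements need correction: an endpoint term in the factorization
(Remark~\ref{rem:dirac}) and the exponential constant
(Corollary~\ref{cor:const}).

\section{Results}

Fix $I=(a,b)$ with $-\infty\le a<b\le\infty$, and let $\G$ be the set of
probability densities on $I$ that are positive and differentiable at every
point of $I$. For $p,q\in\G$, write $P$ for the distribution function of $p$,
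and set
\[
\E_p[l]=\int_I lp,\qquad w=\frac qp,\qquad
r=r(p,q)=\frac{p'}p-\frac{q'}q,\qquad\text{so that } w'=-rw .
\]
An expectation \emph{exists} if the integral converges absolutely. We use the
fundamental theorem of calculus for absolutely continuous functions. These
include every function on a compact interval that is differentiable at each
point and has an integrable derivative \cite[Theorem 7.21]{Ru}.

\begin{definition}
The class $\F(p)$ consists of the functions $f$ for which $fp$ is bounded and
differentiable on $I$. The \emph{Stein operator} is $\T(f,p)=(fp)'/p$ on $I$,
and $\T(f,p)=0$ outside $I$.
\end{definition}

\begin{definition}
If $\E_p[l]$ exists, the \emph{Stein solution} associated with $l$ is
\begin{equation}\label{eq:sol}
f_l^p(x)=\frac1{p(x)}\int_a^x\big(l(u)-\E_p[l]\big)p(u)\,du,\qquad x\in I.
\end{equation}
\end{definition}

This is formula (2.5) of \cite{LS11}. It satisfies $\T(f_l^p,p)=l-\E_p[l]$
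almost everywhere on $I$, and $f_l^p\,p$ tends to $0$ at both ends of $I$.

\begin{example}
On $I$, the operator is $f'-f$ for the rate-one exponential density, $f'-xf$
for the standard Gaussian, and $f'-x^3f/3$ for $p\propto e^{-x^4/12}$. These
are the three targets of Section~\ref{sec:app}.
\end{example}

We begin with the two preliminary theorems.

\begin{theorem}[Characterization]\label{th:char}
Let $p\in\G$.
\begin{enumerate}
\item If $f\in\F(p)$ and $\E_p[\T(f,p)]$ exists, then
$\E_p[\T(f,p)]+(fp)(a^+)-(fp)(b^-)=0$.
\item Let $X$ be a real random variable with $\Prob(X\in I)>0$. Suppose that
$\E[\T(f,p)(X)]=0$ for every $f\in\F(p)$ such that $\T(f,p)$ is bounded and
$(fp)(a^+)=(fp)(b^-)=0$. Then, given $X\in I$, the variable $X$ has density $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is the fundamental theorem of calculus. For part 2, the functions
$f=(P^{n+1}-P)/p$ have $\T(f,p)=(n+1)P^n-1$ on $I$. Hence
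$\E[P(X)^n\mid X\in I]=1/(n+1)$ for all $n\ge1$. A law on $[0,1]$ is determined
by its moments, so $P(X)$ is conditionally uniform. Since $P$ is an increasing
bijection from $I$ onto $(0,1)$, this proves the assertion.
\end{proof}

Characterizations of this kind go back to \cite{St86,SDHR}. The proof in
\cite{LS11} uses the Stein solutions for indicators of half-lines. Those have a
corner, whereas the functions above do belong to $\F(p)$.

\begin{theorem}[Factorization]\label{th:fact}
If $p,q\in\G$ and $fp$ is differentiable on $I$, then $\T(f,p)=\T(f,q)+fr$
on $I$.
\end{theorem}

\begin{proof}
Divide $(fq)'=(fp\,w)'=(fp)'w-frq$ by $q$.
\end{proof}

We come to the main theorem. In \cite{LS11} it carries the further hypothesis
$f_l^p\in\F(q)$. The first paragraph of the proof settles that version
completely, and the second removes the hypothesis.

\begin{theorem}[The Ley--Swan identity]\label{th:main}
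Let $p,q\in\G$ and let $l:I\to\R$ be measurable. Then
\begin{equation}\label{eq:main}
\E_q[l]-\E_p[l]=\E_q\big[f_l^p\,r(p,q)\big]
\end{equation}
whenever the three expectations exist.
\end{theorem}

\begin{proof}
Write $f=f_l^p$ and $\bar l=l-\E_p[l]$. For $\eps>0$ put
$g=fp\cdot w/(1+\eps w)$. Since $|g|\le|fp|/\eps$, the function $g$ tends to
$0$ at both ends of $I$. From $(fp)'=\bar l\,p$ and $w'=-rw$ we get, almost
everywhere,
\begin{equation}\label{eq:key}
g'=\frac{\bar l\,q}{1+\eps w}-\frac{f\,r\,q}{(1+\eps w)^2}.
\end{equation}
This is dominated by the integrable function $|\bar l|q+|fr|q$. If
$f\in\F(q)$, then $g=fq/(1+\eps w)$ is differentiable everywhere, so
$\int_I g'=0$. Letting $\eps\downarrow0$ gives \eqref{eq:main}.

If $f\notin\F(q)$, only the equality $\int_I g'=0$ needs a new justification.
On each component of the open set $\{f\ne0\}$, the derivative $w'=-frq/(fp)$ is
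locally integrable, so $w$ and $g$ are locally absolutely continuous there. As
$g$ tends to $0$ at both ends of the component, $g'$ has integral $0$ over it.
On $\{f=0\}$ the right side of \eqref{eq:key} vanishes almost everywhere,
because $(fp)'=0$ at each non-isolated zero of $fp$ where the derivative exists.
\end{proof}

The closest earlier proofs are those of \cite[Lemmas 3.1 and 3.2]{LS13} and, in
covariance form, \cite[Lemmas 2.3 and 2.16]{ERS}. Like \cite{LS11}, they rest
on the product rule, that is, on \eqref{eq:key} with $\eps=0$. The former
assumes that $f_l^p\,q$ tends to $0$ at both ends, and the latter that its two
limits agree; Section 2.3 and an appendix of \cite{ERS} are devoted to
sufficient conditions. Truncation is of course a standard device. Its role here
is to make those assumptions, and their verification, unnecessary.

The next two remarks compare our conventions with those of \cite{LS11}. Neither
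is used in any proof.

\begin{remark}\label{rem:exist}
The statement in \cite{LS11} tacitly presupposes that the right side of
\eqref{eq:main} is defined. Its absolute convergence does not follow from
$f_l^p\in\F(q)$: take $p=1$, $l(x)=2x$ and $q(x)\propto2+\sin(x^{-2})$ on
$(0,1)$.

The identity also holds if the right side converges only as an improper
integral at $a$ and $b$. Indeed, \eqref{eq:key} with $\eps=0$ then shows, for
$f=f_l^p\in\F(q)$, that $fq$ has limits at $a$ and $b$ and that it suffices to
see that they are zero. Given $t\in I$, choose $x\in[t,b)$ with
$w(x)\le1+\inf_{[t,b)}w$. Then
\[
|(fq)(x)|=w(x)\Big|\int_x^b\bar l\,p\Big|\le\int_t^b|\bar l|\,(p+q)
\longrightarrow0\qquad(t\uparrow b).
\]
So any limit of $fq$ at $b$ is zero, and the same holds at $a$.
\end{remark}

\begin{remark}\label{rem:dirac}
In \cite{LS11} the operator includes Dirac masses at $a$ and $b$. Their
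contribution is the pair of endpoint terms in part 1 of
Theorem~\ref{th:char}, and it vanishes for the test functions of part 2. These
terms must be counted at infinite endpoints too, as $f=P/p$ shows.

The masses are the same for $p$ and $q$, so they cancel in
Theorem~\ref{th:fact}. The further masses included in $r(p,q)$ in \cite{LS11}
should therefore be deleted, as one also sees by taking $p=q$. Keeping them
would not change \eqref{eq:main}: they contribute only limits of $f_l^p\,q$,
which are zero by Remark~\ref{rem:exist}.
\end{remark}

\section{Application}\label{sec:app}

The generalized Fisher information distance is $\J(p,q)=\E_q[r^2]$. By
Theorem~\ref{th:main} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
|\E_q[l]-\E_p[l]|\le\sqrt{\E_q[(f_l^p)^2]}\,\sqrt{\J(p,q)}
\end{equation}
whenever all the expectations exist. Discontinuous $l$ and unbounded $q$ are
allowed. To estimate the first factor, rewrite \eqref{eq:sol} as
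\begin{equation}\label{eq:kernel}
f_l^p(x)=\int_I K(x,u)\,l(u)\,du,\qquad
K(x,u)=\frac{p(u)}{p(x)}\big(\ind_{\{u\le x\}}-P(x)\big).
\end{equation}
The two constants of \cite{LS11} are
\[
\kappa_1=\sqrt{\E_q[(f_\sigma^p)^2]}\quad\text{with }
\sigma=\operatorname{sign}(q-p),
\qquad
\kappa_2=\sup_{u\in I}\sqrt{\E_q[K(\cdot,u)^2]}.
\]

\begin{corollary}\label{cor:ineq}
Let $p,q\in\G$ with $\J(p,q)<\infty$. Each of the inequalities
\[
\int_I|p-q|\le\kappa_1\sqrt{\J(p,q)},\qquad
\sup_I|p-q|\le\kappa_2\sqrt{\J(p,q)}
\]
holds whenever its constant is finite.
\end{corollary}

\begin{proof}
The first is \eqref{eq:cs} with $l=\sigma$. For the second, let $l$ be the
uniform density on a compact interval $B\subset I$. By \eqref{eq:kernel},
$f_l^p$ is an average of the functions $K(\cdot,u)$, so
$\E_q[(f_l^p)^2]\le\kappa_2^2$ by convexity. Thus \eqref{eq:cs} bounds the
average of $q-p$ over $B$. Shrink $B$ to a point.
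\end{proof}

For the Gaussian target, inequalities of this type are due to Shimizu
\cite{Sh}. In \cite{LS11} and \cite[Theorem 4.1]{LS13}, the constant $\kappa_1$
is estimated by an infinite alternation of Jensen's and H\"older's
inequalities. That argument applies Jensen's inequality to Lebesgue measure on
a half-line. In the exponential case the step reads
$(\int_x^\infty he^{-u}du)^2\le\int_x^\infty h^2e^{-2u}du$, which fails for
$h=1$.

We use instead the known pointwise bound \eqref{eq:env} below; see
\cite{ES,RS}. Its supremum is classical for the Gaussian \cite{St86}, and is
obtained for the quartic target in \cite{RS,Ei}. We evaluate it in both cases
at once by comparing a cube with a ball, an old device for the normal integral
(compare \cite{Wi}).

\begin{corollary}\label{cor:const}
Let $p,q\in\G$.
\begin{enumerate}
\item For $p(x)=e^{-x}$ on $(0,\infty)$ we have $\kappa_1\le2$. No smaller
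number independent of $q$ bounds $\kappa_1$, or can replace it in
Corollary~\ref{cor:ineq}. In particular, the bound $\kappa_1\le1$ stated in
\cite{LS11} is false.
\item For the standard Gaussian density on $\R$ we have
$\kappa_1\le\sqrt{\pi/2}<\sqrt2$.
\item For $p\propto e^{-x^4/12}$ on $\R$ we have $\kappa_1<\sqrt{2\sqrt2}$.
\end{enumerate}
Moreover, $\kappa_2\le1$ whenever $p$ is log-concave, as these three targets are.
\end{corollary}

\begin{proof}[Proof for $\kappa_1$]
Write $f=f_\sigma^p$. Since $|\sigma|\le1$, formula \eqref{eq:kernel} gives
\begin{equation}\label{eq:env}
|f|\le\int_I|K(\cdot,u)|\,du=\frac{2P(1-P)}{p}.
\end{equation}
For the exponential target the right side is $2P\le2$. If
$q(x)=\lambda e^{-\lambda x}$ with $0<\lambda<1$, then
\[
\sqrt{\J(p,q)}=1-\lambda,\qquad
\int_I|p-q|=2(1-\lambda)\lambda^{\lambda/(1-\lambda)}.
\]
The ratio of the second quantity to the first is at most $\kappa_1$ by
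Corollary~\ref{cor:ineq}, and it tends to $2$ as $\lambda\downarrow0$. This
proves part 1.

Now let $p\propto e^{-c|x|^k}$ with $k\in\{2,4\}$, and put $s=|2P-1|$ and
$M=1/(2p(0))$. Let $Z_1,\dots,Z_k$ be independent with density $p$. Each
$c|Z_i|^k$ has the Gamma law of shape $1/k$ and rate one, so their sum is
standard exponential. Hence
\[
1-s(x)^k=\Prob\big(\max_i|Z_i|>|x|\big)
\le\Prob\Big(\sum_i|Z_i|^k>|x|^k\Big)=\frac{p(x)}{p(0)}.
\]
As $4P(1-P)=1-s^2$, it follows that
\begin{equation}\label{eq:ball}
|f|\le\frac{2P(1-P)}p\le M\,\frac{1-s^2}{1-s^k}.
\end{equation}
For the Gaussian this reads $|f|\le M=\sqrt{\pi/2}$, which proves part 2.

For the quartic target it reads $|f|\le M/(1+s^2)$, with
$M=12^{1/4}\Gamma(5/4)\approx1.687$. The required value is
$\sqrt{2\sqrt2}\approx1.682$, so a small gain is needed. On $A=\{s\ge1/2\}$ we
have $|f|\le4M/5$. If $\int_Aq\ge1/10$, then
\[
\kappa_1^2\le\Big(\frac9{10}+\frac1{10}\cdot\frac{16}{25}\Big)M^2
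<0.964\cdot1.7^2<2\sqrt2 .
\]
Otherwise put $h=(1+\sigma)/2$, so that $f=2f_h^p$ and
$0\le hp\le\min(p,q)$. For $x\notin A$ we have $1/4<P(x)<3/4$, and so
\[
\int_{-\infty}^xhp\le\frac1{10}+P(x)-\frac14\le\frac45P(x),
\qquad\text{and likewise}\qquad
\int_x^\infty hp\le\frac45\big(1-P(x)\big).
\]
By \eqref{eq:kernel} and \eqref{eq:ball},
\[
f(x)=\frac{2(1-P(x))}{p(x)}\int_{-\infty}^xhp-\frac{2P(x)}{p(x)}\int_x^\infty hp
\]
is then a difference of two numbers in $[0,4M/5]$. Thus $|f|\le4M/5$ on all of
$\R$, and $\kappa_1\le4M/5<\sqrt{2\sqrt2}$.
\end{proof}

\begin{proof}[Proof for $\kappa_2$]
Extend $p$ by zero outside $I$. For $u\le x$ in $I$ and $t\ge0$, log-concavity
gives $p(u)p(x+t)\le p(x)p(u+t)$. Integrating over $t$ yields
$p(u)(1-P(x))\le p(x)$, that is, $|K(x,u)|\le1$. The case $u>x$ follows by
reflection, and so $\kappa_2\le1$.
\end{proof}

The last proof is the usual argument for the monotonicity of the Mills ratios
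of a log-concave law. That monotonicity is also what the appendix of
\cite{LS13} uses for power exponential targets.

We claim no optimality in parts 2 and 3. If one wants only the $L^1$
inequality, rather than a bound on $\kappa_1$ itself, functional inequalities
can do better. For the Gaussian, Pinsker's inequality and the logarithmic
Sobolev inequality give the constant $1$; see \cite{GLWY} for general bounds in
terms of the spectral gap.

\end{document}
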